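\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Gall}{\mathsf{G}_{\mathrm{all}}}

\begin{document}

\title{Arbitrary Compact Identified Sets in Distribution-Free\\ Short Panels with Unrestricted Fixed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the static binary response panel model with an unrestricted fixed effect and errors that are independent of the covariates and have an unknown density. With two periods the identified set for the $d$ free slopes is convex. This paper shows that with three periods it can be any compact set containing the true value. The best outer sets that compare $2m$ covariate values at a time, $m>d$, can form any decreasing sequence of such sets. One latent process, with i.i.d.\ errors and a fixed effect that is a function of them, produces all these cases; only a bounded discrete covariate distribution is chosen. Both results persist when the error density is known up to an arbitrarily small relative error. With finitely many covariate values and an unrestricted density, deciding whether a slope can be nonpositive is NP-complete when $d$ is part of the input. Every nonempty compact set also arises with two periods in ordered response models and, with equation-specific covariates, in multiple discrete choice and simultaneous binary response models.
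\end{abstract}

\section{Introduction}

This paper concerns panel models in which the errors $U$ are independent of the covariates $Z$, while a fixed effect $C$ may depend on both in any way. Chesher, Rosen and Zhang (2024), henceforth CRZ, give moment inequalities that characterize the identified set for the slopes $\beta$ and the distribution of $U$ jointly. When that distribution is unknown it must be eliminated before anything can be said about $\beta$.

For this purpose CRZ propose an outer set that compares two covariate values at a time (their Remark 8). They show that it is sharp in the two period binary response model (their Appendix C), and note that the argument uses the fact that only a scalar function of $U$ matters. The question studied here is how much of this simplicity can be carried to their other models. A small example shows that something changes with a third period.

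\begin{example}\label{ex}
Let $Y_t=1[Z_t\beta+C+U_t>0]$ for $t=1,2,3$, with $\beta=(1,b)'$ and $U$ absolutely continuous. There are two covariate values. At the first the indexes $z_t\beta$ are $(0,0,0)$ and the outcomes $010$, $001$, $000$ are equally likely. At the second the indexes are $(0,1-b,1+b)$, outcome $100$ has probability $2/3$, and $000$ has probability $1/3$.

A lone success can occur only in the period with the largest $z_t\beta+U_t$. If $|b|\le1$, period 1 leads at the first covariate value whenever it leads at the second. The three periods would then lead at the first value with total probability at least $4/3$. If $b>1$ the data are matched by putting mass $2/3$ on $\{0<U_2-U_1<b-1,\ U_3-U_1<-b-1\}$ and mass $1/3$ where $U_3$ is largest. The case $b<-1$ is symmetric. So the identified set is $\{b:|b|>1\}$.
\end{example}

Theorem \ref{main} shows that in this model, with $d$ free slopes, every compact set containing the true value is an identified set. It also shows that outer sets comparing more and more covariate values can approach the identified set along any decreasing sequence of such sets, once at least $2d+2$ values are compared. For instance, for any $k$ the slopes can be point identified although every $k$ covariate values are consistent with all slopes in an arbitrarily large ball.

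Unusual error distributions are not the cause. The true errors can be i.i.d.\ logistic or normal, and the researcher may know their joint density to within one percent. The constructions do use a fixed effect that depends on the errors, and specially chosen covariate values. They therefore limit what can be proved about the model in general, and do not describe a typical data set.

Section \ref{lit} discusses earlier work and Section \ref{sets} proves the main result. Section \ref{finite} takes finitely many covariate values, determines which bounded sets are identified sets, and gives computational lower bounds. Sections \ref{multi} and \ref{ordered} treat two period models with richer outcomes. The Appendix records the two period binary case.

\section{Related literature}\label{lit}

Aristodemou (2021) derives bounds for binary and ordered panels with unrestricted fixed effects. CRZ obtain sharp characterizations using Artstein (1983) and Chesher and Rosen (2017), and Chesher, Rosen and Zhang (2026) extend the approach to moment, quantile and exchangeability restrictions. Botosaru, Loh and Muris (2026) test a given parameter value by linear programming, and compute examples in which the fixed effect depends on errors of known distribution. These papers give criteria for membership of the identified set. The present paper asks which sets the criteria can produce.

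Under conditional stationarity the restrictions of Manski (1987) are linear in $\beta$, and Komarova (2013) studies the polyhedral sets delivered by median restrictions. Nonconvex identified sets are known in other models. Those of Chesher and Smolinski (2012) can be disconnected, and those of Khan, Ponomareva and Tamer (2023) for dynamic binary panels are unions of convex polyhedra. The first half of Theorem \ref{poly} is of this kind. It uses the familiar partition of the latent space into cells, as in Gu and Russell (2023) and Tebaldi, Torgovitsky and Yang (2023). The contribution here is in the converse direction: all the sets described do occur.

Three ideas are borrowed. The aim of realizing arbitrary shapes comes from universality theorems such as that of Mn\"ev (1988). Cycles of inequalities that are inconsistent, although each proper part is consistent, go back to Scott and Suppes (1958). Lemma \ref{cycle} is a rearrangement inequality of the type in Lorentz (1953).

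The hardness of maximum score optimization (Johnson and Preparata, 1978) concerns satisfying as many as possible of a list of inconsistent linear inequalities. The hardness found here occurs with population probabilities and a correctly specified model.

\section{Identified sets}\label{sets}

\noindent\textbf{Notation.} \textit{Slopes are normalized as $\beta=(1,b')'$ with $b\in\R^d$, $d\ge1$. A superscript $0$ marks true values. The distribution of $U$ is $G$, and $F$ is the implied distribution function of $W\equiv(U_2-U_1,U_3-U_1)$. Total variation distance is $\|G-G'\|\equiv\sup_{\mathcal S}|G(\mathcal S)-G'(\mathcal S)|$. When $Z$ is discrete, a covariate value means an atom of $Z$.}\medskip

The model is
\begin{equation}\label{model}
Y_t=1[Z_t\beta+C+U_t>0],\qquad t=1,2,3,
\end{equation}
with either outcome allowed at a tie. The vector $U$ is independent of $Z$, and $C$ is unrestricted. The distribution $G$ belongs to a family $\mathsf G$ contained in $\Gall$, the family of all absolutely continuous distributions.

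The errors compatible with outcome $y$ for some value of $C$ form the set
\[
\mathcal U^*(y,z;b)=\{u: z_s\beta+u_s\ge z_t\beta+u_t\text{ whenever }y_s=1,\ y_t=0\}.
\]
Say that $(b,G)$ \emph{fits} at $z$ if
\begin{equation}\label{fit}
\Prob[Y\in\T\mid z]\le G\Big(\bigcup_{y\in\T}\mathcal U^*(y,z;b)\Big)\quad\text{for every set of outcomes }\T .
\end{equation}
By Corollary 1 and Remark 2 of CRZ, the identified set $\I(\mathsf G)$ consists of those $b$ for which one $G\in\mathsf G$ fits at almost every $z$.

For discrete $Z$, let $\I_k(\mathsf G)$ consist of those $b$ such that, for each collection of at most $k$ covariate values, some $G\in\mathsf G$ fits at all of them. This is the smallest outer set obtainable from implications of the model that involve $k$ covariate values at a time.

The data in this section come from the following process. The researcher does not know its form.\medskip

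\noindent\textbf{Process P.} The $U_t$ are i.i.d.\ with a bounded density $\phi$, independently of $Z$. The density $g^0$ of $W$ is positive on $[-2,2]^2$. Outcomes follow (\ref{model}) with $b=b^0$ and
\[
C=-U_1-\tfrac12\,1[\max(W_1,W_2)>1].
\]

The density $g^0(w)=\int\phi(u)\phi(u+w_1)\phi(u+w_2)\,du$ is continuous and positive at the origin, so any bounded $\phi$ qualifies after a change of units. For $\eta\in(0,1]$, let $\mathsf G_\eta$ contain the distributions whose density lies between $1-\eta$ and $1+\eta$ times the true density of $U$.

\begin{theorem}\label{main}
Let the data follow Process P and fix $\eta\in(0,1]$. Let $\B_{d+1}\supseteq\B_{d+2}\supseteq\cdots$ be compact subsets of $\R^d$ containing $b^0$. There is a distribution of $Z$ on a bounded countable set such that, for every family $\mathsf G$ with $\mathsf G_\eta\subseteq\mathsf G\subseteq\Gall$,
\[
\I_{2m}(\mathsf G)=\I_{2m+1}(\mathsf G)=\B_m\quad\text{for all }m\ge d+1,\qquad \I(\mathsf G)=\bigcap_m\B_m .
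\]
In particular, every compact set containing $b^0$ is an identified set.
\end{theorem}

Four lemmas are needed. The first finds covariate values that each place a single bound on $F$. The second and third link $2m$ such bounds in a cycle that excludes a chosen polyhedron. The fourth supplies polyhedra that cover the complement of a compact set.

Fix $K\ge1$ such that $g^0$ and both first partial derivatives of $F^0$ are at most $K$, and $g^0\ge1/K$ on $[-2,2]^2$. With $\Phi$ the distribution function of $U_t$,
\[
\partial_1F^0(x,y)=\int\phi(u)\phi(u+x)\Phi(u+y)\,du .
\]
This function is continuous, and is at least $1/K$ on $[0,1]^2$. Let $\omega$ be its modulus of continuity there, in the maximum norm.

For a number $\tau$ and an affine map $v:\R^d\to\R^2$, let $z[\tau,v]$ be the covariate value whose three indexes are
\[
\tau,\qquad \tau-v_1(b),\qquad \tau-v_2(b)\qquad\text{for all }b .
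\]
The periods are then ranked in the same order as $(0,W_1-v_1(b),W_2-v_2(b))$. Period 1 ranks first with probability $F(v(b))$.

\begin{lemma}\label{local}
Under Process P there is $\delta\in(0,1/4)$, depending only on $\phi$, with the following property. Let $0<|\tau|\le\delta$ and $v(b^0)\in[0,\delta]^2$, and put $a=v(b^0)-(\tau,\tau)$. If $(b,G)$ fits at $z[\tau,v]$ then
\begin{equation}\label{onesided}
F(v(b))\ge F^0(a)\ \text{ when }\tau>0,\qquad F(v(b))\le F^0(a)\ \text{ when }\tau<0 .
\end{equation}
The converse holds if $v(b)\in[0,\delta]^2$ and $\|G-G^0\|\le\delta$.
\end{lemma}

\begin{proof}
Process P gives
\begin{equation}\label{outcome}
Y=\begin{cases}
\big(1[\tau>0],\ 1[W_1>a_1],\ 1[W_2>a_2]\big), & \max(W_1,W_2)\le1,\\
\big(0,\ 1[W_1>a_1+\frac12],\ 1[W_2>a_2+\frac12]\big), & \max(W_1,W_2)>1,
\end{cases}
\end{equation}
where $a_1,a_2<1/2$. Put $\T^+=\{100\}$ and $\T^-=\{010,001,011\}$. If $\tau>0$ then $\T^+$ has probability $F^0(a)$. If $\tau<0$ then $\T^-$ has probability $1-F^0(a)$. The corresponding right sides of (\ref{fit}) are $F(v(b))$ and $1-F(v(b))$. So (\ref{onesided}) is one of the inequalities (\ref{fit}).

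For the converse it suffices to consider nonempty $\T$ containing neither $000$ nor $111$. When $\tau<0$ one may also take $\T\subseteq\T^-$, because $Y_1=0$. For each sign of $\tau$, consider the limiting case $a=0$, $v(b)=0$, $G=G^0$. There the outcome (\ref{outcome}) is compatible with the ranking of $(0,W_1,W_2)$. The slack in (\ref{fit}) is therefore the probability that the ranking is compatible with a member of $\T$ while $Y\notin\T$. Rankings are written from highest to lowest.

Let $\tau>0$. If $\T$ meets $\T^-$, it has a member compatible with $231$ or $321$, and each of these rankings yields $111$ with positive probability. Suppose $\T$ does not meet $\T^-$. If it contains $110$, the compatible ranking $213$ yields $010$ with positive probability. If it contains $101$, the ranking $312$ likewise yields $001$. So the slack is positive unless $\T=\T^+$.

Let $\tau<0$. Ranking $231$ yields each of $010$ and $011$ with positive probability, and $321$ yields each of $001$ and $011$. So the slack is positive unless $\T=\T^-$.

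For a given sign of $\tau$, both sides of (\ref{fit}) are continuous in $(a,v(b),G)$. The finitely many positive slacks therefore stay positive when $\delta$ is small.
\end{proof}

For $i\in\{1,\dots,m\}$ write $i^+$ for the cyclic successor of $i$, so that $m^+=1$.

\begin{lemma}\label{cycle}
For any bivariate distribution function $F$ and any $x_1,\dots,x_m$ in a closed interval $I$,
\[
0\le\sum_{i=1}^m\big[F(x_i,x_i)-F(x_i,x_{i^+})\big]\le m\,\Prob_F[W\in I\times I].
\]
\end{lemma}

\begin{proof}
Let $n_j$ be the number of $i$ with $W_j\le x_i$. The number of $i$ with $W\le(x_i,x_i)$ is $\min(n_1,n_2)$. The number with $W\le(x_i,x_{i^+})$ is at most $\min(n_1,n_2)$. The two agree if $n_1$ or $n_2$ is $0$ or $m$, as happens when $W\notin I\times I$. Take expectations.
\end{proof}

A \emph{clause} of length $m$ is a list of affine functions $\ell_1,\dots,\ell_m$ on $\R^d$ whose sum $\Lambda$ has $\lambda\equiv\Lambda(b^0)>0$. A point $b$ \emph{satisfies} the clause if $\max_i\ell_i(b)>0$. It satisfies it \emph{strongly} if
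\begin{equation}\label{strong}
\max_i\ell_i(b)\ge\frac{K^2}{\eta}\big(\lambda+|\Lambda(b)-\lambda|\big).
\end{equation}
Inserting zero functions in the list affects neither property.

Fix a compact set $\mathcal K$ containing $b^0$. Given a clause, let $M\ge1$ bound the absolute values of the coefficients of the $\ell_i$ and of the $\ell_i$ themselves on $\mathcal K$. Take $\rho>0$ small enough that
\begin{equation}\label{small}
32m(m+1)K^2M\rho\le\eta,\qquad mM\omega(\rho^2)+5mK\rho\le\frac{\lambda}{2K}.
\end{equation}
Choose an interval $I=[x_0,x_0+\rho^2]\subseteq[0,\delta]$, and put $h=\rho^2/(m+1)$ and $x_i=x_0+ih$. The \emph{block} of the clause consists of the $2m$ distinct covariate values
\[
z_i^-=z\big[-\rho^4,\ (x_i,x_i)\big],\qquad z_i^+=z\big[\rho^4,\ (x_i+\rho^3\ell_i(\cdot),\,x_{i^+})\big],\qquad i=1,\dots,m .
\]
By (\ref{small}), $\rho^3M\le h/3$. So these values are bounded uniformly over clauses, and their points $v(b)$ lie in $I\times I$ for $b\in\mathcal K$. Countably many clauses can be given intervals with disjoint interiors, by taking $x_0=2^{-n}\delta$ and $\rho^2\le2^{-n}\delta$ for the $n$th.

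\begin{lemma}\label{block}
Under Process P, let finitely or countably many clauses have blocks whose intervals have disjoint interiors.
\begin{enumerate}
\item[(a)] If $b\in\R^d$ fails a clause, no $G\in\Gall$ fits throughout its block.
\item[(b)] Let $b\in\mathcal K$, and let $\mathcal Z$ be a subset of the union of the blocks. If $b$ satisfies each clause whose whole block lies in $\mathcal Z$, some $G\in\Gall$ fits throughout $\mathcal Z$. If $b$ satisfies those clauses strongly, $G$ can be taken in $\mathsf G_\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define the observable quantity
\begin{equation}\label{D}
D\equiv\sum_{i=1}^m\big(\Prob[Y\in\T^+\mid z_i^+]+\Prob[Y\in\T^-\mid z_i^-]-1\big).
\end{equation}
Suppose that all $\ell_i(b)\le0$ and that $(b,G)$ fits throughout the block. By (\ref{fit}), monotonicity of $F$ and Lemma \ref{cycle},
\begin{equation}\label{Dneg}
D\le\sum_i\big[F(x_i+\rho^3\ell_i(b),x_{i^+})-F(x_i,x_i)\big]\le0 .
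\end{equation}
Now compute $D$ under Process P. Removing the shifts by $\tau=\pm\rho^4$ changes it by at most $4mK\rho^4$. Put $\kappa=\partial_1F^0(x_1,x_1)\in[1/K,K]$. The mean value theorem, the upper bound in Lemma \ref{cycle} and (\ref{small}) give
\begin{align}
D&\ge\sum_i\big[F^0(x_i+\rho^3\ell_i(b^0),x_{i^+})-F^0(x_i,x_i)\big]-4mK\rho^4\notag\\
&\ge\rho^3\big(\kappa\lambda-mM\omega(\rho^2)\big)-5mK\rho^4\ \ge\ \frac{\lambda\rho^3}{2K}>0.\label{Dpos}
\end{align}
This contradicts (\ref{Dneg}).

(b) Let $\chi(x)=1[1\le|x|\le2]$. The density of $W$ will be
\begin{equation}\label{perturb}
g(w)=g^0(w)+f_1'(w_1)\chi(w_2)+\chi(w_1)f_2'(w_2),
\end{equation}
where $f_1,f_2$ are absolutely continuous and vanish outside the interiors of the intervals. The density of $U$ is the true density multiplied by $g(W)/g^0(W)$. The two added terms have disjoint supports in $[-2,2]^2$ and integrate to zero. Hence $g$ is a density if $f_1',f_2'\ge-1/K$, and $G\in\mathsf G_\eta$ if $|f_1'|,|f_2'|\le\eta/K$. Moreover
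\[
\|G-G^0\|\le\int(|f_1'|+|f_2'|),\qquad F(x,y)=F^0(x,y)+f_1(x)+f_2(y)\ \text{ on }[0,\delta]^2 .
\]

The functions are built separately on each interval. For one block put $t_i=\rho^3\ell_i(b)$ and
\[
e_i=F^0(x_i+\rho^3\ell_i(b^0),x_{i^+})-F^0(x_i+t_i,x_{i^+}),\qquad E=\sum_ie_i .
\]
Then $\sum_i|e_i|\le A\equiv2mKM\rho^3$. The shift by $\tau$ only weakens (\ref{onesided}), so that inequality follows from
\begin{equation}\label{system}
f_1(x_i)+f_2(x_i)\le0\ \text{ at }z_i^-,\qquad f_1(x_i+t_i)+f_2(x_{i^+})\ge e_i\ \text{ at }z_i^+ .
\end{equation}

Choose an index $j$. Set $c_{j^+}=0$ and go round the cycle setting $c_{i^+}=c_i-e_i$ for $i\ne j$. Then $|c_i|\le A$ and $c_j=e_j-E$. Let $f_1$ equal $c_i$ on the plateau $[x_i-h/3,x_i+h/3]$, vanish at the ends of $I$, and be linear in between. Let $f_2=-f_1$. Every condition in (\ref{system}) now holds with equality, except that at $z_j^+$ the left side is $e_j-E$. One of three cases applies.
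\begin{enumerate}
\item Some $z_j^+$ is absent from $\mathcal Z$. Use that $j$ and change nothing.
\item Some $z_{j^+}^-$ is absent from $\mathcal Z$. Use that $j$, and give $f_2$ height $E$ instead of $0$ on the plateau at $x_{j^+}$.
\item The whole block lies in $\mathcal Z$. Let $j$ maximize $\ell_j(b)$, so that $0<t_j\le h/3$. Add to $f_1$ a tent that rises from $0$ at $x_j$ to $\max(E,0)$ at $x_j+t_j$ and returns to $0$ at $x_j+2h/3$.
\end{enumerate}
In each case (\ref{system}) holds at all values of the block that belong to $\mathcal Z$.

We have $|f_2'|\le6A/h$ and, except on the rising side of the tent, $|f_1'|\le9A/h$. By (\ref{small}), $9A/h\le\eta/K$. The slope on the rising side is nonnegative, so $g\ge0$. Also
\[
\int_I(|f_1'|+|f_2'|)\le15(m+1)A+A\le\rho^2 .
\]
Summing over the intervals shows that $f_1,f_2$ are absolutely continuous and that $\|G-G^0\|\le\delta$. By Lemma \ref{local}, $(b,G)$ fits throughout $\mathcal Z$.

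Finally, the mean value theorem and (\ref{small}) give
\[
|E|\le\rho^3\big(\kappa|\Lambda(b)-\lambda|+2mM\omega(\rho^2)\big)\le K\rho^3\big(|\Lambda(b)-\lambda|+\lambda\big).
\]
Under (\ref{strong}) the rising slope is thus at most $|E|/t_j\le\eta/K$, and $G\in\mathsf G_\eta$.
\end{proof}

\begin{lemma}\label{cover}
Let $\B\subset\R^d$ be compact and contain $b^0$. There are countably many clauses of length $d+1$ such that each point of $\B$ satisfies all of them strongly, and each point outside $\B$ fails at least one.
\end{lemma}

\begin{proof}
Let $q_1,\dots,q_{d+1}$ be the unit vectors pointing to the vertices of a regular simplex centred at the origin. Then $\sum_iq_i=0$ and $\max_iq_i'x\ge|x|/d$. For $p\notin\B$ and $0<\theta<|b^0-p|^2$ define
\[
\ell_i(b)=q_i'(b-p)+\theta(b^0-p)'(b-p)-\theta^2 .
\]
This is a clause, since $\lambda=(d+1)\theta(|b^0-p|^2-\theta)>0$. As $\theta\to0$, uniformly on $\B$, the right side of (\ref{strong}) tends to zero while the left side is at least $\mathrm{dist}(p,\B)/d-o(1)$. Fix $\theta$ so that (\ref{strong}) holds on $\B$. All the $\ell_i$ are negative on an open neighbourhood of $p$, and countably many such neighbourhoods cover $\R^d\setminus\B$.
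\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\mathcal K=\B_{d+1}$. For each $m\ge d+1$ apply Lemma \ref{cover} to $\B_m$ and lengthen the resulting clauses to $m$ by appending zero functions. Give all these clauses blocks whose intervals have disjoint interiors. Let the atoms of $Z$ be the values in the blocks.

If $b\notin\B_m$, it fails a clause whose block has $2m$ values. By Lemma \ref{block}(a) it lies outside $\I_{2m}(\mathsf G)$, and so outside $\I_{2m+1}(\mathsf G)$ and $\I(\mathsf G)$.

Let $b\in\B_m$. A collection of at most $2m+1$ covariate values can contain a whole block only if its clause has length $m'\le m$. Since $\B_m\subseteq\B_{m'}$, that clause is satisfied strongly. Lemma \ref{block}(b) gives $b\in\I_{2m+1}(\mathsf G_\eta)$. If $b$ lies in every $\B_m$, the same lemma applies to all the covariate values together and gives $b\in\I(\mathsf G_\eta)$.
\end{proof}

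The outer set in Remark 8 of CRZ consists of those $b$ such that, for all closed $\mathcal S$ and all covariate values $z,z'$,
\begin{equation}\label{outer}
\Prob[\mathcal U^*(Y,z;b)\subseteq\mathcal S\mid z]\le\Prob[\mathcal U^*(Y,z';b)\cap\mathcal S\ne\emptyset\mid z'].
\end{equation}

\begin{corollary}
Under Process P, for every $k\ge2$ and $R>0$ there is a bounded discrete covariate distribution such that $\I(\Gall)=\{b^0\}$, while $\I_k(\Gall)$ and the outer set (\ref{outer}) both contain the ball of radius $R$ about $b^0$.
\end{corollary}

\begin{proof}
Let $\B_m$ be the closed ball for $m\le\max(k,d+1)$ and $\{b^0\}$ thereafter. If $G$ fits at $z$ and $z'$, then $G(\mathcal S)$ lies between the two sides of (\ref{outer}). So the outer set contains $\I_2(\Gall)$, which contains $\I_k(\Gall)$.
\end{proof}

\subsection*{Remarks}

\begin{enumerate}
\item In Process P the pair $(C,U)$ is independent of $Z$, and its distribution does not depend on the sets $\B_m$. For given $\phi$ and $b^0$, all the identified sets come from one function $z\mapsto\Prob[Y=\cdot\mid z]$ observed at different points.

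\item The normalization of $\beta$ does not drive the result. Let its first coordinate $\beta_1$ be free, and add the clause consisting of the constant function $1$. If $\beta_1\le0$, fitting that block requires $D\le F(\beta_1x_1+\beta_1\rho^3,\beta_1x_1)-F(\beta_1x_1,\beta_1x_1)\le0$, contrary to (\ref{Dpos}). Since $\Gall$ is closed under rescaling, its identified set in $\R^{d+1}$ is the cone $\{s(1,b')':s>0,\ b\in\bigcap_m\B_m\}$.

\item CRZ need only 24 inequalities at each covariate value in this model. The complexity arises because one unknown $G$ must satisfy them at many covariate values at once.
\end{enumerate}

\section{Binary response panels with finitely many covariate values}\label{finite}

In this section $\mathsf G=\Gall$ and $\eta=1$. An open polyhedron is a finite intersection of open half-spaces.

\begin{theorem}\label{poly}
In model (\ref{model}) with finitely supported $Z$, the set $\I(\Gall)$ is a finite union of open polyhedra. Conversely, under Process P, every bounded finite union of open polyhedra that contains $b^0$ equals $\I(\Gall)$ for some finitely supported $Z$.
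\end{theorem}

\begin{proof}
A \emph{type} assigns a strict ranking of the three periods to each covariate value. It is \emph{available} at $b$ if some $u$ produces all these rankings. The pairs $(b,u)$ that do so form an open polyhedron. So does its projection, the set of $b$ at which the type is available.

An available type is produced by an open set of $u$. Thus $\Gall$ generates exactly the probability distributions on available types, and (\ref{fit}) depends on $(b,G)$ only through that distribution. Call a set of types \emph{adequate} if it carries a distribution satisfying (\ref{fit}) at every covariate value. Then $\I(\Gall)$ is the union, over adequate sets, of the open polyhedron on which all their members are available.

For the converse, use the distributive law to write the given set as a finite intersection of sets $\{b:\max_i\ell_i(b)>0\}$. In each list some function is positive at $b^0$, and multiplying it by a large constant makes the list a clause. Apply Lemma \ref{block} with $\mathcal K$ the closure of the given set.
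\end{proof}

Now let the input be a finite list of rational covariate values with their rational outcome probabilities. The dimension $d$ is part of the input. With two periods the sign of a slope can be checked by linear programming, as the Appendix shows.

\begin{theorem}\label{np}
In model (\ref{model}) it is NP-complete to decide whether $\I(\Gall)$ contains a point with $b_1\le0$. For each fixed rational $\zeta\in(0,1)$ it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(i)] The identified set for $b_1$ is contained in $(1-\zeta,1+\zeta)$.
\item[(ii)] The identified set for $b_1$ contains $[-1/\zeta,1/\zeta]$.
\end{enumerate}
Hardness holds even for data from Process P with $\phi$ uniform on $[-3,3]$ and $b^0=(1,0,\dots,0)'$.
\end{theorem}

\begin{proof}
With $S$ covariate values, (\ref{fit}) involves only $6S$ ranking probabilities. By Carath\'eodory's theorem, an adequate set of types has an adequate subset with at most $6S+1$ members. That subset is a certificate. Linear programming checks that it is adequate and that its members are available at a common $b$ with $b_1\le0$. So the first problem is in NP.

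For hardness use 3-satisfiability, which is NP-complete (Karp, 1972). Take a formula with $J$ disjunctions of three literals in $N\le3J$ variables, and put $d=N+1$. Represent variable $i$ by the function $b_{i+1}$ and its negation by $-b_{i+1}$. For a disjunction represented by $l_1,l_2,l_3$, form the two clauses
\[
(b_1-1+\zeta,\ l_1,\ l_2,\ l_3),\qquad(1+\zeta-b_1,\ l_1,\ l_2,\ l_3).
\]
Let $\mathcal K=[-1/\zeta,1/\zeta]\times[-1,1]^N$. Every clause has $m=4$ and $\lambda=\zeta$, and $M=2+1/\zeta$ serves for all. Take $\rho=\rho_0/J$ with $\rho_0$ a small rational constant. Then (\ref{small}) holds, and $2J$ consecutive intervals of length $\rho^2$ fit in $[0,\delta]$. By (\ref{outcome}), each outcome probability is a sum of boundedly many normalized volumes of rational polytopes in $\R^3$. So the $16J$ covariate values and their outcome probabilities are computable in polynomial time.

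If the formula is satisfiable, code a satisfying assignment by $b_{i+1}=\pm1$. All clauses are then satisfied whatever $b_1$ is, and Lemma \ref{block}(b) gives (ii).

If it is unsatisfiable, take any $b$ and declare variable $i$ true when $b_{i+1}>0$. Some disjunction is false, so its $l_1,l_2,l_3$ are nonpositive at $b$. One of its two clauses then fails unless $|b_1-1|<\zeta$, and Lemma \ref{block}(a) gives (i).
\end{proof}

The result has a consequence for inference from a random sample of $n$ units. Call a confidence interval for $b_1$ \emph{honest} if its coverage is at least $0.95$ for every $n$ and every process admitted by the model with finite rational covariate support. In the designs just constructed, make the $16J$ covariate values equally likely.

\begin{corollary}
Fix rational $\zeta\in(0,1)$ and consider the designs constructed above for which case (i) holds. There are a constant $c$ and an honest interval that, in all these designs, lies in $[1-\zeta,1+\zeta]$ with probability at least $0.9$ when $n\ge cJ^7\log(2J)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial $n(J)$ for which an honest interval computed in randomized polynomial time excludes zero with probability at least $1/2$ in all these designs.
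\end{corollary}

\begin{proof}
Suppose $S$ distinct covariate values are observed, $z$ occurring $n_z$ times. Put a band of half-width $\{\log(320S)/(2n_z)\}^{1/2}$ round each of the eight outcome frequencies at $z$. By Hoeffding's inequality, conditional on the covariates, all bands cover with probability at least $0.95$. Retain each $b$ that can generate probabilities within the bands, and report the smallest interval containing the retained values of $b_1$. This interval is honest.

By (\ref{Dpos}), every block has $D\ge D_0\equiv\zeta\rho_0^3/(2KJ^3)$. For large $c$, with probability at least $0.95$ every $n_z$ exceeds $n/(32J)$, and then every half-width is below $D_0/32$. The sum (\ref{D}) involves 16 outcome probabilities. So when the bands also cover, all probabilities within them have $D>0$ in every block. By (\ref{Dneg}), each retained $b$ then satisfies every clause, and $|b_1-1|<\zeta$.

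If the formula is satisfiable, the same data distribution is generated by an admitted process with $b_1=0$. An honest interval then excludes zero with probability at most $0.05$. Samples of polynomial size can be simulated from the formula in polynomial time, with exponentially small error. An interval of the second kind, applied to repeated simulated samples, would therefore decide satisfiability with bounded error.
\end{proof}

\section{Multiple discrete choice and simultaneous binary response panel models}\label{multi}

Sections 6 and 8 of CRZ study two further models with $t=1,2$. They are taken here with equation-specific covariates and a common $\beta=(1,b')'$.

In the first, the chosen alternative maximizes the utilities $Z_{jt}\beta+V_j+U_{jt}$ for $j=1,2$ and $U_{3t}$ for $j=3$. In the second,
\[
Y_{jt}=1[\alpha_jY_{3-j,t}+Z_{jt}\beta+V_j+U_{jt}\ge0],\qquad j=1,2,
\]
with $\alpha_1,\alpha_2$ unknown. In both, $U$ is independent of $Z$ and $V$ is unrestricted. The sets $\I$, $\I_k$ and the families $\mathsf G_\eta$, $\Gall$ are defined as before.

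Write $\Delta$ for the change between periods. Put $W=(\Delta U_1-\Delta U_3,\Delta U_2-\Delta U_3)$ in the first model and $W=(\Delta U_1,\Delta U_2)$ in the second. Put $v(b)=(-\Delta z_1\beta,-\Delta z_2\beta)$. The following sets $\mathcal U^*$ are taken from the tables in CRZ.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
$\mathcal U^*$ & choices $(Y_1,Y_2)$ & $(Y_{11},Y_{12},Y_{21},Y_{22})$\\ \hline\hline
$W_1\le v_1$ & $(1,3)$ & $(1,0,0,0)$\\
$W_1\ge v_1$ & $(3,1)$ & $(0,1,0,0)$\\
$W_2\le v_2$ & $(2,3)$ & $(0,0,1,0)$\\
$W_2\ge v_2$ & $(3,2)$ & $(0,0,0,1)$\\
all values & $(1,1)$ & $(0,0,0,0)$\\ \hline
\end{tabular}
\end{center}

\begin{theorem}
In either model let the true $U_{jt}$ be i.i.d.\ with a bounded density, in units such that $W$ has positive density on $[-2,2]^2$. Let $\eta$ and the sets $\B_m$ be as in Theorem \ref{main}. There are bounded discrete covariates, and fixed effects dependent on the errors and covariates, such that $\I_{4m}(\mathsf G)=\B_m$ for all $m\ge d+1$ and $\I(\mathsf G)=\bigcap_m\B_m$ whenever $\mathsf G_\eta\subseteq\mathsf G\subseteq\Gall$.
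\end{theorem}

\begin{proof}
The $\Delta U_j$ are i.i.d.\ with a bounded continuous density, so $K$ and $\omega$ exist as before. It suffices to supply counterparts of Lemmas \ref{local} and \ref{block}.

Assign to a covariate value one of the four quadrants $\mathcal Q(b)$ with corner $v(b)$. Up to a null set, its complement is the union of two half-planes in the table. If $W\in\mathcal Q(b^0)$, let the outcome be that in the last row. Otherwise let it be the outcome of whichever of the two half-planes contains $W$, tossing a fair coin if both do. By the definition of $\mathcal U^*$, fixed effects producing these outcomes exist.

There are three nontrivial inequalities (\ref{fit}). Because of the coin, the two for single half-planes have positive slack when $v(b)=v(b^0)=0$ and $G=G^0$. They therefore hold whenever $v(b),v(b^0)\in[0,\delta]^2$ and $\|G-G^0\|\le\delta$, for a small $\delta$. The third is
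\begin{equation}\label{quad}
G(W\in\mathcal Q(b))\le G^0(W\in\mathcal Q(b^0)).
\end{equation}

Given a clause, insert a zero function after each entry. Its length $m$ is now even, and $\ell_i=0$ for even $i$. Choose $\rho$ and the $x_i$ as before, and put $\sigma_i=(-1)^{i+1}$. The block has one covariate value for each of the $2m$ quadrants
\begin{gather*}
\{\sigma_i(W_1-x_i)\le0,\ \sigma_i(W_2-x_i)\le0\},\\
\{\sigma_i(W_1-x_i-\rho^3\ell_i(b))>0,\ \sigma_i(W_2-x_{i^+})\le0\}.
\end{gather*}
If every $\ell_i(b)$ is replaced by zero, the marginal distribution functions cancel from the sum of their probabilities, which equals
\[
\frac m2+\sum_i\big[F(x_i,x_i)-F(x_i,x_{i^+})\big].
\]
Negative values of $\ell_i(b)$ enlarge the quadrants. So if $b$ fails the clause, the left sides of (\ref{quad}) sum to at least $m/2$. By the calculation in (\ref{Dpos}), the right sides sum to less than $m/2$. This gives part (a) of Lemma \ref{block}.

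For part (b) use (\ref{perturb}) again. The function $\chi$ has unit mass on each side of $[0,\delta]$, so (\ref{quad}) becomes
\[
\sigma_if_1(x_i)+\sigma_if_2(x_i)\le0,\qquad \sigma_if_1(x_i+t_i)+\sigma_{i^+}f_2(x_{i^+})\ge e_i .
\]
This is (\ref{system}) once the plateau heights at $x_i$ are multiplied by $\sigma_i$. A tent is needed only where $t_j>0$, and there $\sigma_j=1$. All bounds on slopes are unchanged. The proof of Theorem \ref{main} now applies, with blocks twice as large.
\end{proof}

\section{Ordered response panel models}\label{ordered}

In the two period model of Section 7.1 of CRZ, $Y_t\in\{0,1,2\}$ records the position of $Z_t\beta+V+U_t$ relative to unknown thresholds $c_1<c_2$. Again $U$ is independent of $Z$, $V$ is unrestricted and $\beta=(1,b')'$. Put $c=c_2-c_1$ and $v=-\Delta z\beta$. Only the scalar $W=U_2-U_1$ matters. In terms of $W$, the sets $\mathcal U^*$ for the outcomes $(1,0)$, $(0,1)$, $(1,1)$, $(0,2)$ and $(0,0)$ are respectively
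\[
(-\infty,v],\qquad[v,\infty),\qquad[v-c,v+c],\qquad[v+c,\infty),\qquad\R .
\]
The next result shows that a scalar error does not by itself keep identified sets simple.

\begin{theorem}
In this model let $c^0=1$, let $G^0\in\Gall$, and let the true density $g^0$ of $W$ be continuous and positive on $\R$. For every compact $\B$ containing $b^0$ there are bounded discrete covariates, and a fixed effect dependent on the errors and covariates, such that the identified set for $(b,c)$ under $\Gall$ is $\B\times\{1\}$.
\end{theorem}

\begin{proof}
Write $G$ also for the distribution of $W$. Assign one of the first four outcomes to each covariate value, and let $\mathcal J(b,c)$ be its interval. Let that outcome occur if $W\in\mathcal J(b^0,1)$, and let $(0,0)$ occur otherwise. The only restriction at this value is
\begin{equation}\label{interval}
G(\mathcal J(b,c))\ge G^0(\mathcal J(b^0,1)).
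\end{equation}
Any affine function of $b$ can serve as $v$. Covariate values with the same $v$ can be kept distinct by a small common shift of $z_1$ and $z_2$.

First fix $c$. For each integer $n\ge10$ include the pair of intervals $(-\infty,1+1/n]$, $[c,\infty)$ and the triple $(-\infty,-1+1/n]$, $[-c,c]$, $[1-1/n,\infty)$. In each group the right sides of (\ref{interval}) sum to more than one, so the intervals must overlap. Hence $1-1/n<c<1+1/n$ for all $n$, and $c=1$. These restrictions hold if $c=1$ and the distribution function of $W$ is the true one on $[-3/2,3/2]$.

Next take the clauses given by Lemma \ref{cover}, with $m=d+1$. The value of $K^2/\eta$ is immaterial here. Give them disjoint intervals $[x-r,x+r]\subset(-1/2,1/2)$. For one clause put $x_i=x+2i$ for $1\le i\le m$, with $x_0=-\infty$ and $x_{m+1}=\infty$. For small $\varepsilon>0$ include covariate values whose intervals at $c=1$ are
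\[
\mathcal J_i(b)=[x_i+s_i(b),\,x_{i+1}+s_i(b)],\qquad s_i(b)=-\varepsilon\sum_{k=1}^{i}\frac{\ell_k(b)}{g^0(x_k)},\qquad i=0,\dots,m .
\]
The right end of $\mathcal J_{i-1}(b)$ exceeds the left end of $\mathcal J_i(b)$ by $\varepsilon\ell_i(b)/g^0(x_i)$. Thus $\sum_iG^0(\mathcal J_i(b^0))=1+\varepsilon\lambda+o(\varepsilon)>1$. If $b$ fails the clause, the intervals have disjoint interiors and (\ref{interval}) cannot hold for all of them.

Let $b\in\B$, and choose $j$ with $\ell_j(b)>0$. Put $e_i=G^0(\mathcal J_i(b^0))-G^0(\mathcal J_i(b))$, which is $O(\varepsilon)$ uniformly on $\B$. Add to the true distribution function a continuous piecewise linear function $f$, supported on the intervals $[x_i-r,x_i+r]$, that interpolates the following values at the two endpoints near $x_i$.
\begin{itemize}
\item For $i<j$, the value at both is $e_0+\dots+e_{i-1}$.
\item For $i>j$, the value at both is $-(e_i+\dots+e_m)$.
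\item For $i=j$, the value is $-\sum_k|e_k|$ at the left end of $\mathcal J_j(b)$ and $\sum_k|e_k|$ at the right end of $\mathcal J_{j-1}(b)$, which lies strictly to its right.
\end{itemize}
The increment of $f$ over each $\mathcal J_i(b)$ is at least $e_i$, so (\ref{interval}) holds. All negative slopes of $f$ are $O(\varepsilon/r)$, uniformly on $\B$, so $g^0+f'\ge0$ for small $\varepsilon$.

The changes for different clauses occur on disjoint intervals to the right of $3/2$, and preserve the mass of each. They can therefore all be made together. Taking each $\varepsilon$ small also keeps the covariates bounded.
\end{proof}

\section{Concluding remarks}

When the error distribution is unknown, the two period binary model is exceptional among the static discrete models of CRZ. A third period, a third category, a third alternative or a second equation allows every nonempty compact set to be an identified set, in the specifications studied here. In the three period binary model no fixed number of covariate values per comparison is sharp in general. Unless $\mathrm P=\mathrm{NP}$, no polynomial time algorithm finds the bounds on a slope there as the number of covariates grows.

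General guarantees of convexity or of fast computation therefore need further assumptions. Theorem \ref{main} shows that confining the error density to a narrow band does not restore convexity. Its perturbations vary on very fine scales, so bounds on derivatives of the density may have more force. That case is left open, as is the range of identified sets when the true fixed effect is independent of the errors.

\appendix
\section{The two period binary response model}

This appendix derives the two period facts used for comparison. They follow readily from the inequalities of Aristodemou (2021) and CRZ. Let $H$ be the distribution function of $U_2-U_1$, and put $v_z=-\Delta z\beta$ and $p_{jk}(z)=\Prob[Y=(j,k)\mid z]$. In the static model, $b$ lies in $\I(\Gall)$ exactly when some absolutely continuous $H$ satisfies
\[
p_{10}(z)\le H(v_z)\le1-p_{01}(z)\quad\text{for almost every }z .
\]

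\emph{Convexity.} Let $(b,H)$ and $(\tilde b,\tilde H)$ satisfy these inequalities. Take $\xi$ uniform on $(0,1)$ and $\alpha\in(0,1)$, and put $X=\alpha H^{-1}(\xi)+(1-\alpha)\tilde H^{-1}(\xi)$. Then $\Prob[X\le\alpha v_z+(1-\alpha)\tilde v_z]$ lies between $H(v_z)$ and $\tilde H(\tilde v_z)$. The absolutely continuous variable $H^{-1}(\xi)$ is a Lipschitz function of $X$. Lipschitz functions preserve null sets, so $X$ is absolutely continuous. Hence $\alpha b+(1-\alpha)\tilde b\in\I(\Gall)$.

\emph{Finite support.} If $H$ exists, then $p_{10}(z')\le1-p_{01}(z)$ whenever $v_{z'}\le v_z$. Conversely, under this condition one can set $H(v_z)=\max\{p_{10}(z'):v_{z'}\le v_z\}$ and extend $H$ to a piecewise linear distribution function. Therefore
\[
\I(\Gall)=\I_2(\Gall)=\{b:(\Delta z-\Delta z')\beta>0\text{ whenever }p_{01}(z)+p_{10}(z')>1\},
\]
which is a single open polyhedron.

\end{document}
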